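# Nonparametric Censored and Truncated Regression with Nonseparable Errors and Unknown Exclusion Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies censored and truncated regression when the latent conditional quantile functions span a finite-dimensional space along each level set of an index of the regressors. The index, the spaces and their dimensions are all unknown. Under a linear independence condition that holds generically, truncated data identify the connected level sets and the relative probabilities of being observed along them. With a support condition, they identify the entire latent conditional distribution. When there is no index, a necessary and sufficient condition is given for identifying the relative probabilities. For compactly supported regressors, some truncation at every regressor value, and latent quantiles well inside the identified region, an estimator that uses neither dimension attains the optimal uniform rate of ordinary nonparametric regression.

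## 1 Introduction

Let $Y^*$ be a latent outcome and $X$ a $d$ vector of regressors. Censored data consist of $X$ and $\max(0,Y^*)$. Truncated data consist of $(X,Y^*)$ for the units with $Y^*>0$, with no record of the others. Any conditional distribution can be written as $Y^*=Q(U,X)$, where $U$ is standard exponential and independent of $X$, and $Q(u,x)$ is the conditional quantile of level $1-e^{-u}$. This paper studies the model

$$Q(u,x)=m(x)+\sum_{j=1}^K\sigma_j(x)\,g_j(u,w(x)),\qquad w(x)\in\mathbb R^q. \tag{1}$$

The functions $m,\sigma_j,g_j,w$ and the integers $K\ge1$ and $q\ge0$ are all unknown.

Lewbel and Linton (2002) identified and estimated $m$, from censored or truncated data, when the error is additive and independent of $X$. This is the case $K=1$, $\sigma_1=1$, $q=0$. In closing they let the error distribution depend arbitrarily on a known subset of the regressors, so that $w(x)$ is a known subvector of $x$. A user of that extension must name a regressor, such as a price, that shifts the outcome and changes nothing else about its distribution.

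Model (1) does not ask for such a regressor. Every regressor may enter $w$, and the shape of the error distribution is an unknown function of $w$. If $q<d$, there will typically be directions in which $w$ is constant, but these are unknown and vary with $x$. Even in these directions the regressors may change the scale and, when $K>1$, the shape of the distribution.

There are three main results.

1. Suppose the partial derivatives of $g$ are linearly independent as functions of $u$, which is true for generic smooth $g$. Then truncated data identify the path components of the level sets of $w$, and the probability of being observed up to one factor on each component. Under a support condition like that of Lewbel and Linton, they identify the whole distribution of $Y^*$ given $X$ (Theorem 1). The first two conclusions extend to double truncation under a stronger independence condition (Theorem 2).

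2. Suppose $q=0$, the support of $X$ is path connected, and some units are truncated at every $x$. Then the probability of being observed is identified up to a constant factor if and only if there is no nonempty open set of $x$ on which the observed quantile function is an exponential polynomial (Theorem 3). No bound on $K$ is needed.

3. Under the independence condition, with compact support and some truncation at every $x$, any uniform rate for the observed quantiles carries over to latent quantiles well inside the identified region. The estimator uses neither $K$ nor $q$, and attains the rate of Stone (1982) under standard smoothness conditions (Theorems 4 and 5). With truncated data, quantile levels are measured relative to the truncation point.

The closest earlier work has $K=1$. Chen (2010) treats homoskedastic truncated regression and allows discrete regressors. Chen, Dahl and Khan (2005) treat the censored location-scale model, and Chen, Lu, Zhou and Zhou (2018) the truncated one. All three have $q=0$. Semiparametric estimators for truncated data take $m$ to be linear and rely on conditions such as symmetry (Powell (1986)), independence (Honoré and Powell (1994)), or a known special regressor (Khan and Lewbel (2007)). We know of no published result for truncated data with an unknown index, or with an unknown number of unknown functions $\sigma_j$.

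The method rests on the fact that truncation shifts the argument $u$ by an unknown amount. Along a level set of $w$, correctly shifted quantile curves span a finite-dimensional space. We show that the span becomes infinite-dimensional if the error in the shift varies along a path, or if the path leaves the level set.

Several ingredients come from other fields. Aligning curves so that they have low rank is the registration principle of Kneip and Ramsay (2008). Chakraborty and Panaretos (2021) show that registration with unrestricted warping is not identified beyond rank one; truncation produces only shifts. The independence condition is modeled on strong identifiability for mixtures (J. Chen (1995), Heinrich and Kahn (2018)). The functional equation in Theorem 3 is of Levi-Civita type and is related to those of Laczkovich (2004). Extrapolating by a linear combination of other quantile functions resembles Gunsilius (2023).

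## 2 The Latent Distribution and the Truncation Probability

Write $\sigma=(\sigma_1,\dots,\sigma_K)^\top$ and $g=(g_1,\dots,g_K)^\top$, and let $\Omega$ be the support of $X$. A *structure* is a choice of everything in (1), together with a law for $X$.

**ASSUMPTION A1.** Model (1) holds. The functions $m$, $\sigma$ and $w$ are continuous on $\Omega$, and $w$ takes values in an open set $W\subset\mathbb R^q$. The function $g$ is $C^\infty$ on $(0,\infty)\times W$. For all $u>0$ and $x\in\Omega$, $\partial_uQ(u,x)>0$ and $s(x)=\Pr(Y^*>0\mid X=x)>0$.

In particular $\sigma(x)\ne0$. Define

$$c(x)=-\log s(x),\qquad H(t,x)=Q(t+c(x),x),\quad t>-c(x).$$

Since $Q(u,x)$ is continuous, negative for $u<c(x)$ and positive for $u>c(x)$, the function $c$ is continuous. A unit is observed when $U>c(X)$. Given this event and $X$, the variable $U-c(X)$ is again standard exponential.

For $t>0$, therefore, $H(t,x)$ is the quantile of level $1-e^{-t}$ in the truncated population. By continuity, the data determine it at every $x\in\Omega$. The problem is to recover $c$ and to continue $H$ to negative $t$, where it describes the missing units through

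$$\Pr[Y^*>H(t,x)\mid X=x]=e^{-t}s(x).$$

**ASSUMPTION A2.** For each $w\in W$, the constant $1$ and the functions $u\mapsto\partial^\alpha g_j(u,w)$ are linearly independent on every nonempty open interval. Here $j=1,\dots,K$, and $\partial^\alpha$ ranges over the partial derivatives in $(u,w)$ of all orders, including zero.

When $K=1$ and $q=0$, A2 says that $g$ solves no linear differential equation with constant coefficients on any interval. When $q>0$, it also requires every direction of $w$ to affect the shape of the visible part of the distribution. Section 5 gives examples and shows that A2 is generic.

Two lemmas are used throughout. Let $I$ be a compact interval of positive length and $\|\cdot\|$ the norm of $L^2(I)$. Let $\Theta$ be a compact set of parameter vectors, with the maximum norm. Other vectors carry the Euclidean norm, and $C$ denotes a constant that may change from line to line.

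Call a family $g_\theta:I\to\mathbb R^K$ *free* if it is $C^\infty$ on a neighborhood of $I\times\Theta$ and, for each $\theta\in\Theta$, the constant $1$ and the components of all the derivatives $\partial_\theta^\alpha g_\theta$ are linearly independent on $I$. Under A2 the family

$$g_\theta(t)=g(t+a,w),\qquad\theta=(a,w), \tag{2}$$

is free, provided $I+a\subset(0,\infty)$ and $w\in W$ on $\Theta$.

**Lemma 1.** *Let $g_\theta$ be free and $N\ge1$. There is a $C$ such that, for each $\theta_0\in\Theta$, there are linear maps $\Lambda_\alpha:L^2(I)\to\mathbb R^K$, $|\alpha|\le N$, which vanish on constants, have norm at most $C$, and satisfy*

$$|\Lambda_\alpha(\sigma^\top g_\theta)-(\theta-\theta_0)^\alpha\sigma|\le C|\sigma|\,|\theta-\theta_0|^{N+1}\qquad(\theta\in\Theta,\ \sigma\in\mathbb R^K).$$

PROOF. Consider the finite system formed by $1$ and the components of $\partial^\alpha_\theta g_{\theta_0}/\alpha!$, $|\alpha|\le N$. Its Gram matrix is nonsingular and continuous in $\theta_0$, so its dual basis is bounded on $\Theta$. Let $\Lambda_\alpha$ collect the $K$ dual functionals that belong to $\alpha$. Taylor's formula gives the inequality when $|\theta-\theta_0|$ is below a fixed radius. For other $\theta$ it holds after enlarging $C$. ∎

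**Lemma 2.** *Let $g_\theta$ be free, $k\ge1$ and $M\ge1$. There is a $C$ with the following property. Let $\theta_\tau$, $0\le\tau\le1$, be a continuous path in $\Theta$, and let $h_\tau=m_\tau+\sigma_\tau^\top g_{\theta_\tau}$, where $m_\tau\in\mathbb R$ and $1/M\le|\sigma_\tau|\le M$. If every $h_\tau$ is within $\varepsilon\ge0$ of the span of $1$ and $k$ fixed functions, then*

$$\max_\tau|\theta_\tau-\theta_0|\le C\varepsilon^{1/k}.$$

PROOF. Call the maximum $\rho$, suppose it is positive, and let $0<r\le\min(\rho,1)$. Stop the path when $|\theta_\tau-\theta_0|$ first equals $r$. Some coordinate $j$ has then moved by $\pm r$. By the intermediate value theorem, the stopped path has points $\tau_0,\dots,\tau_k$ with $(\theta_{\tau_i}-\theta_0)_j=\pm ri/k$.

Apply Lemma 1 with $N=k$. With $e_j$ the $j$th unit multi-index, put

$$\Lambda h=\big((\pm r)^{-l}\Lambda_{le_j}h\big)_{l=0}^k .$$

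This map vanishes on constants and has norm at most $Cr^{-k}$. Moreover

$$\Lambda h_{\tau_i}=\big((i/k)^l\sigma_{\tau_i}\big)_{l=0}^k+O(r).$$

The Vandermonde matrix $((i/k)^l)$ has least singular value $\kappa>0$. Hence $|\Lambda\sum_ib_ih_{\tau_i}|\ge\kappa/M-Cr$ for every unit vector $b\in\mathbb R^{k+1}$.

Any $k+1$ elements of a space of dimension at most $k$ are dependent. So for some unit vector $b$, the function $\sum_ib_ih_{\tau_i}$ is within $\sqrt{k+1}\,\varepsilon$ of a constant. Thus $\kappa/M-Cr\le C\varepsilon r^{-k}$. Taking $r=\min(\rho,r_0)$ with a small fixed $r_0$ gives $\min(\rho,r_0)^k\le C\varepsilon$. The result follows because $\rho$ is at most the diameter of $\Theta$. ∎

Define the *leaf* $L(x)$ to be the set of points joined to $x$ by a path in $\Omega$ on which $w$ is constant. Let $\ell(x)$ be the infimum of those $u$ for which

$$\operatorname{span}\{\sigma(x'):x'\in L(x),\ c(x')\le u\}=\operatorname{span}\{\sigma(x'):x'\in L(x)\}.$$

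If $K=1$, then $\ell(x)$ is the infimum of $c$ over the leaf. The same holds whenever $\sigma$ spans the same space on every nonempty relatively open part of the leaf. In these cases the *support condition* $\ell(x)=0$ says that $s$ has supremum one on the leaf. It is the counterpart of the support condition in Section 6 of Lewbel and Linton (2002).

Tildes mark the objects of a second structure, which may have different $K$ and $q$.

**Theorem 1.** *Let two structures satisfy A1 and A2 and generate the same distribution of truncated data. Then the following hold for every $x\in\Omega$.*

*(a) $\tilde L(x)=L(x)$, and $\tilde s/s$ is constant on this leaf.*

*(b) $\tilde\ell(x)-\tilde c(x)=\ell(x)-c(x)$, and $\tilde H(t,x)=H(t,x)$ for all $t>\ell(x)-c(x)$.*

*(c) If $\ell(x)=\tilde\ell(x)=0$, then $\tilde s(x)=s(x)$, and the two laws of $Y^*$ given $X=x$ coincide.*

*(d) If the structures also generate the same distribution of censored data, then $\tilde\ell(x)=\ell(x)$, and $\tilde Q(u,x)=Q(u,x)$ for all $u>\ell(x)$.*

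PROOF. Let $\xi_\tau$ be a path on which $\tilde w$ is constant. Choose $I$ to the right of $\max_\tau\tilde c(\xi_\tau)$. Equality of the observed quantiles gives

$$\tilde Q(u,\xi_\tau)=Q\big(u+c(\xi_\tau)-\tilde c(\xi_\tau),\xi_\tau\big),\qquad u\in I.$$

The left side lies in the span of $1$ and $\tilde K$ fixed functions. The right side has the form in Lemma 2 for the family (2), with $\theta_\tau=(c(\xi_\tau)-\tilde c(\xi_\tau),w(\xi_\tau))$. The bounds on $\sigma$ hold because the path is compact. Lemma 2 with $\varepsilon=0$ shows that $c-\tilde c$ and $w$ are constant on the path. Exchanging the two structures completes the proof of (a).

Let $\kappa$ be the value of $c-\tilde c$ on the leaf, and take points $x_0,x_1,\dots,x_k$ of the leaf. By A2, the relation $\sigma(x_0)=\sum_{i\ge1}b_i\sigma(x_i)$ holds if and only if, for some $b_0$,

$$Q(u,x_0)=b_0+\sum_{i\ge1}b_iQ(u,x_i) \tag{3}$$

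for all large $u$. In that case (3) holds for every $u>0$. The same is true of the second structure, and $\tilde Q(u-\kappa,x_i)=Q(u,x_i)$ whenever $u>c(x_i)$. So $\sigma$ and $\tilde\sigma$ obey the same linear relations on the leaf, with the same constants $b_0$. This gives $\tilde\ell=\ell-\kappa$.

Now let $u>\ell(x)$. There is a relation (3) with $x_0=x$ and $c(x_i)<u$ for all $i\ge1$. Therefore

$$Q(u,x)=b_0+\sum_ib_i\tilde Q(u-\kappa,x_i)=\tilde Q(u-\kappa,x),$$

which proves (b). In (c), $\kappa=\ell-\tilde\ell=0$. In (d), $\kappa=0$ because censored data determine $s$. ∎

Where the support condition holds, the latent regression function $E(Y^*\mid X=x)$ is identified whenever it exists.

Effects along a leaf need no support condition. For $x'\in L(x)$, the latent quantile at $x'$ that has the same level as $H(t,x)$ is $H(t+c(x)-c(x'),x')$. Given differentiability, the marginal effect along a curve in the leaf with tangent $v$ is

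$$\partial_vQ(u,x)=\partial_vH(t,x)+\partial_tH(t,x)\,\partial_v\log s(x),\qquad t=u-c(x)>0.$$

Every term on the right is identified. With additive independent errors, this is the derivative of $m$ that Lewbel and Linton obtain from two conditional moments.

Part (a) cannot in general be strengthened to a common factor across leaves. Suppose $c>c_0>0$ on $\Omega$, and let $\kappa:W\to[0,c_0]$ be smooth. Replace $g(u,w)$ by $g(u+\kappa(w),w)$ and reweight the law of $X$. This preserves A1, A2 and the truncated data, but multiplies $s(x)$ by $e^{\kappa(w(x))}$.

### 2.1 Double Truncation

Suppose that a unit is seen only if $y_1(X)<Y^*<y_2(X)$, where the limits are continuous and need not be known. In this subsection $s(x)>0$ is the conditional probability of that event, and $a(x)=\Pr[Y^*\ge y_2(x)\mid X=x]$. Both are continuous. Put $\bar g(v,w)=g(-\log v,w)$ for $0<v<1$.

**ASSUMPTION A2\*.** For each $w\in W$, the constant $1$ and the functions $v\mapsto v^i\partial_v^l\partial_w^\alpha\bar g_j(v,w)$, for $0\le i\le l$ and all $\alpha$ and $j$, are linearly independent on every nonempty open interval.

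**Theorem 2.** *Let two structures satisfy A1 and A2\* and generate the same distribution of doubly truncated data. Then they have the same leaves, and $s/\tilde s$ and $a-(s/\tilde s)\tilde a$ are constant on each leaf.*

PROOF. Given $X=x$, the variable $e^{-U}$ is uniform on $(a,a+s)$ among observed units. Put $\theta_2=s/\tilde s$ and $\theta_1=a-\theta_2\tilde a$. Equality of the observed quantiles gives

$$\tilde Q(-\log v,x)=m(x)+\sigma(x)^\top\bar g\big(\theta_1(x)+\theta_2(x)v,\,w(x)\big),\qquad \tilde a<v<\tilde a+\tilde s .$$

By A2\*, the family $\bar g(\theta_1+\theta_2v,w)$ with parameter $(\theta_1,\theta_2,w)$ is free. Take a path on which $\tilde w$ is constant. Near each point of the path, the intervals $(\tilde a,\tilde a+\tilde s)$ contain a common compact interval $I$. Lemma 2 shows that $(\theta_1,\theta_2,w)$ is locally constant along the path, and hence constant. Now exchange the two structures. ∎

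Thus an arbitrarily narrow band of outcomes reveals which observed values along a leaf have the same latent quantile level.

## 3 Truncated Regression without an Index

When $q=0$, Assumption A2 can be replaced by an exact condition on observables. An *exponential polynomial* is a solution of a homogeneous linear differential equation with constant coefficients. Equivalently, it is a finite linear combination of functions $t^je^{\lambda t}$ with complex $\lambda$. Let $\mathcal E$ be the set of $x$ for which $H(\cdot,x)$ is an exponential polynomial on $(0,\infty)$.

**Theorem 3.** *Let A1 hold with $q=0$ and $s<1$. Let $\Omega$ be path connected and contain more than one point. Then truncated data identify $s$ up to a constant factor, among all structures that satisfy A1 with $q=0$ and any finite $K$, if and only if $\mathcal E$ has empty interior in $\Omega$.*

PROOF. Write $\mathbf g=(1,g^\top)^\top$, and let $G$ be the span of its components.

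*Sufficiency.* Suppose a second structure gives the same data and $\delta=\tilde c-c$ is not constant. Take a path whose image under $\delta$ contains an open interval $J$. Let $u_0$ exceed the maximum of $c$ on that path. For $a\in J$ define

$$\mathcal N(a)=\{(b,\tilde b):\ b^\top\mathbf g(u)=\tilde b^\top\tilde{\mathbf g}(u+a)\text{ for all }u>u_0\}.$$

If $c(x)<u_0$ and $\delta(x)=a$, then the coefficient vectors of $Q(\cdot,x)$ and $\tilde Q(\cdot,x)$ form an element of $\mathcal N(a)$.

Choose $a_0\in J$ at which $\dim\mathcal N(a)$ is least. Finitely many values of $u$ give independent equations that define $\mathcal N(a_0)$. Near $a_0$ these equations remain independent and their solution space contains $\mathcal N(a)$. By minimality it equals $\mathcal N(a)$. So, after shrinking $J$, the space $\mathcal N(a)$ has a basis that is smooth in $a$. Collect its two parts in matrices $M(a)$ and $\tilde M(a)$, and put

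$$h(u,a)=M(a)^\top\mathbf g(u)=\tilde M(a)^\top\tilde{\mathbf g}(u+a).$$

Let $p\ge1$ be the largest integer for which the matrices $\tilde M(a),\tilde M'(a),\dots,\tilde M^{(p-1)}(a)$ are linearly independent at some $a\in J$. Shrink $J$ so that they are independent throughout. Then $\tilde M^{(p)}(a)=\sum_{j<p}\mu_j(a)\tilde M^{(j)}(a)$ on $J$, for some scalars $\mu_j(a)$. Since $(\partial_a-\partial_u)^jh=\tilde M^{(j)}(a)^\top\tilde{\mathbf g}(u+a)$, we obtain

$$(\partial_a-\partial_u)^ph=\sum_{j<p}\mu_j(a)(\partial_a-\partial_u)^jh. \tag{4}$$

Let $G_0$ be the span of the components of $h(\cdot,a)$, $a\in J$, as functions on $(u_0,\infty)$. It is finite-dimensional, so it also contains the components of every $\partial_a^lh(\cdot,a)$. Put

$$V=G_0+\partial_uG_0+\dots+\partial_u^{p-1}G_0 .$$

When (4) is expanded, every term other than $(-\partial_u)^ph$ has its components in $V$. Hence $\partial_u^pG_0\subset V$, and so $\partial_uV\subset V$. By the Cayley–Hamilton theorem, $V$ consists of exponential polynomials. Thus $Q(\cdot,x)$ is an exponential polynomial on $(u_0,\infty)$ whenever $c(x)<u_0$ and $\delta(x)\in J$.

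It remains to reach the truncation point. For a function $f$ on $(0,\infty)$, let $e(f)$ be the infimum of those $u\ge0$ for which $f$ is an exponential polynomial on $(u,\infty)$. The sets $\{f\in G:e(f)\le u\}$ are nested subspaces, so $e$ takes finitely many values on $G$. The same is true on $\tilde G$. If $0<e(H(\cdot,x))<\infty$, then

$$\delta(x)=e(\tilde Q(\cdot,x))-e(Q(\cdot,x)),$$

which lies in a fixed finite set $F$. The nonempty open set $\{x:c(x)<u_0,\ \delta(x)\in J\setminus F\}$ is therefore contained in $\mathcal E$.

*Necessity.* Let $\mathcal E$ contain an open neighborhood $O$ of $x_0$. Put $c_0=c(x_0)>0$, and shrink $O$ so that $|c-c_0|<c_0/4$ there. For $x\in O$, let $P(\cdot,x)$ be the exponential polynomial that equals $Q(\cdot,x)$ on $[c(x),\infty)$. It depends linearly on $Q(\cdot,x)\in G$. So it varies continuously with $x$ in a finite-dimensional space $\mathcal P$, which we enlarge to be translation invariant.

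Let $\chi$ be smooth, equal to zero below $c_0/4$ and to one above $c_0/2$. Let $\delta\ge0$ be continuous and nonconstant, with compact support in $O$. Set $\tilde Q=Q$ outside $O$, and on $O$ set

$$\tilde Q(u,x)=Q(u,x)+\chi(u)\,[P(u-\delta(x),x)-P(u,x)].$$

This varies continuously in the finite-dimensional space $G+\chi\mathcal P$. It equals $Q(u,x)$ for $u\le c_0/4$, and it equals $Q(u-\delta(x),x)$ for $u\ge c(x)+\delta(x)$. On $[c_0/4,2c_0]$ its derivative differs from $\partial_uQ$ by $O(\max\delta)$.

For small $\delta$, therefore, $\tilde Q$ satisfies A1, with $\tilde c=c+\delta$ and $\tilde H=H$ for $t>0$. Reweighting the law of $X$ in proportion to $e^{\delta}$ gives the same truncated data, and $\tilde s/s=e^{-\delta}$ is not constant. ∎

The exceptional class contains the uniform, exponential and Pareto laws, whose shapes are unchanged by truncation. On the other hand, $\mathcal E$ is empty whenever $g$ is real analytic and $Y^*$ is unbounded below at every $x$. Indeed, for $x\in\mathcal E$, analyticity would make $Q(\cdot,x)$ an exponential polynomial on all of $(0,\infty)$, and so bounded near zero. This covers normal, logistic and Student errors.

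## 4 Estimation

The estimator has two stages. The first estimates the observed quantiles. The second searches for a path along which the shifted quantile curves have low rank, and then extrapolates by (3).

**ASSUMPTION A3.** The set $\Omega$ is compact, $s<1$ on $\Omega$, and a constant $B\ge\max c$ is known.

Let $I=[B,B+1]$ and $T=2B+1$. Let $\hat H$ be any bounded estimator of $H$ on $[0,T]\times\Omega$ that is measurable in $t$. Write $\|\hat H-H\|_\infty$ for its largest error on that set.

A *match* at $x$ is a continuous path $(\xi_\tau,\gamma_\tau)$ in $\Omega\times[-B,B]$, $0\le\tau\le1$, starting at $(x,0)$, together with any number $k\ge1$ of marked times $\tau_1,\dots,\tau_k$. The number $\gamma_\tau$ is a guess at $c(\xi_\tau)-c(x)$. Define

$$\hat h_\tau(t)=\hat H(t-\gamma_\tau,\xi_\tau),\qquad \gamma_\tau\le t\le B+1,$$

$$R=\sup_\tau\min_{b}\Big\|\hat h_\tau-b_0-\sum_{i=1}^kb_i\hat h_{\tau_i}\Big\|,\qquad \lambda=\min_{|b|=1}\Big\|b_0+\sum_{i=1}^kb_i\hat h_{\tau_i}\Big\|,$$

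where $b=(b_0,\dots,b_k)$. Thus $R$ is the worst residual along the path, and $\lambda$ is small when the marked curves are nearly collinear. Given $\varepsilon>0$, the *cost* of the match is $(R+\varepsilon)/\lambda$.

Let $\hat b$ be the coefficients from regressing $\hat h_0$ on $1,\hat h_{\tau_1},\dots,\hat h_{\tau_k}$ in $L^2(I)$. The *extrapolation* from the match is

$$\hat b_0+\sum_{i=1}^k\hat b_i\hat h_{\tau_i}(t),\qquad\max_i\gamma_{\tau_i}\le t\le B. \tag{5}$$

The next theorem is deterministic. It says that every match of low cost is accurate, with no smoothness required of the path.

**Theorem 4.** *Let A1–A3 hold. For each $A\ge1$ there are $C$ and $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\|\hat H-H\|_\infty\le A\varepsilon$, then every match at any $x$ with cost at most $A\varepsilon$ satisfies*

$$\max_\tau\big\{|\gamma_\tau-c(\xi_\tau)+c(x)|+|w(\xi_\tau)-w(x)|\big\}\le C\varepsilon,$$

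*and its extrapolation is within $C\varepsilon$ of $H(t,x)$ throughout the range in (5).*

We use two estimators. Each selects, from a given class, a match whose cost is at most twice the infimum over the class, and is set to zero if no match has finite cost.

- The estimator $\hat\gamma(x,x')$ is the value $\gamma_1$, for the class of matches at $x$ with $\xi_1=x'$.
- The estimator $\hat H^*(t,x)$ is (5), for the class of matches at $x$ with $\gamma_{\tau_i}\le t$ for all $i$.

Any selection is allowed, with $O_p$ read in outer probability if necessary.

For $\nu>0$, let $S_\nu$ be the set of $(u,x)$ for which $L(x)$ contains points $x_1,\dots,x_k$ with two properties:

- $c(x_i)\le u-\nu$ for each $i$;
- the vectors $\sigma(x_i)$ form a basis of the span of $\sigma$ on $L(x)$, with least singular value at least $\nu$.

Every pair with $u>\ell(x)$ belongs to some $S_\nu$. If $K=1$, or if $q=0$ and $\Omega$ is path connected, then for each $\eta>0$ a single $S_\nu$ contains all pairs with $u\ge\ell(x)+\eta$.

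The following conditions allow a concrete first stage.

**ASSUMPTION A4.** The $n$ observations are independent and identically distributed. The support is $\Omega=[0,1]^d$, and $X$ has a density bounded away from zero and infinity. The functions $m$, $\sigma$ and $w$ are Hölder of order $\beta>0$.

Under A4, take $\varepsilon_n=(\log n/n)^{\beta/(2\beta+d)}$ and divide $\Omega$ into cubes of side $h_n\asymp\varepsilon_n^{1/\beta}$. In each cube, using the positive outcomes $Y_i$, regress $1(Y_i\le y)$ on the polynomials in $X_i$ of degree less than $\beta$. Call the fit $\hat F(y\mid x)$, and set

$$\hat H(t,x)=\min\{y\in\{0,\varepsilon_n,2\varepsilon_n,\dots\}:\hat F(y\mid x)\ge1-e^{-t}\}. \tag{6}$$

With censored data, let $\hat s$ be the same kind of regression of $1(Y_i>0)$, using all the observations.

**Theorem 5.** *Let A1–A3 hold. Suppose $\|\hat H-H\|_\infty=O_p(\varepsilon_n)$ for a positive sequence $\varepsilon_n\to0$, and use $\varepsilon=\varepsilon_n$ in the cost. Fix $\nu>0$.*

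*(a) Uniformly over those $x$ that appear in $S_\nu$ and over $x'\in L(x)$,*

$$\hat\gamma(x,x')=c(x')-c(x)+O_p(\varepsilon_n).$$

*(b) Let $\hat c=c$, or more generally let $\sup|\hat c-c|=O_p(\varepsilon_n)$. Uniformly over $(u,x)\in S_\nu$ with $u\le B$,*

$$\hat H^*(u-\hat c(x),x)=Q(u,x)+O_p(\varepsilon_n).$$

*(c) Under A4, the estimator (6) has the required property with $\varepsilon_n=(\log n/n)^{\beta/(2\beta+d)}$. With censored data, so does $\hat c=-\log\hat s$.*

Theorems 4 and 5 are proved in the Appendix.

With censored data, (b) estimates the latent quantiles themselves, including those below the censoring point. With truncated data, the case $\hat c=c$ says that $\hat H^*$ estimates $H$, including at negative $t$.

If $q=0$ and $\Omega$ is path connected, (a) and (b) can be combined. For a reference point $x_0$ and $\ell<t+c(x_0)\le B$, the statistic $\hat H^*(t-\hat\gamma(x_0,x),x)$ estimates $Q(t+c(x_0),x)$ uniformly in $x$ from truncated data. With additive independent errors this is $m(x)$ plus a constant, the object estimated by Lewbel and Linton.

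The rate in (c) depends on neither $K$ nor $q$. Stone (1982) showed that it is the best possible rate, in the supremum norm, for a regression function of smoothness $\beta$ when the outcome is always observed.

## 5 Examples

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $z=z(u)=\Phi^{-1}(1-e^{-u})$, so that $Z=z(U)$ is standard normal.

**Proposition 1.** *(a) Assumptions A2 and A2\* hold for $g(u,w)=e^{wz}$ with $W=(0,\infty)$. They also hold for $g(u)=(z,z^2,\dots,z^K)^\top$ with $q=0$.*

*(b) Fix $K$ and $W$. Give the set of $C^\infty$ functions $g$ with all $\partial_ug_j>0$ the topology of uniform convergence of each derivative on compact sets. Then A2 holds on a dense countable intersection of open sets.*

PROOF. (a) With $v=e^{-u}$, the operator $\partial_u^l$ equals $(-v)^l\partial_v^l$ plus a combination of the $v^i\partial_v^i$ with $i<l$. So A2\* implies A2.

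In both examples a failure of A2\* has the form

$$a_0+\sum_{i\le l}v^i\partial_v^l[P_{il}(z)e^{wz}]=0$$

with polynomials $P_{il}$. In the second example $w=0$ and $P_{il}(0)=0$. Since $v=1-\Phi(z)$,

$$\partial_v[P\phi^{-l}e^{wz}]=-[P'+(w+lz)P]\,\phi^{-l-1}e^{wz}.$$

The relation becomes $a_0+\sum v^i\phi^{-l}e^{wz}P^*_{il}(z)=0$, where the polynomial $P^*_{il}$ is zero only if $P_{il}$ is. By analyticity it holds for all $z$.

By Liouville's theorem, $\Phi$ is not an elementary function, so it is not algebraic over the field generated by $z$, $e^{wz}$ and $\phi$. The coefficient of each power of $v$ therefore vanishes. Comparing growth as $z\to\infty$ gives $P^*_{il}=0$ for $l\ge1$. Finally, $a_0+P_{00}e^{wz}=0$ forces $P_{00}=0$ and $a_0=0$.

(b) Fix an order $N$, a compact interval $J$ of positive length, and a closed ball $W_0\subset W$. Consider the set of $g$ for which independence up to order $N$ holds on $J$ for all $w\in W_0$. This set is open, by continuity of Gram determinants. We show that it is dense.

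A failure is a relation $a_0+\sum a_{\alpha j}\partial^\alpha g_j(u,w)=0$ on $J$ with $|(a_{\alpha j})|=1$. Let $w$ range over a small open neighborhood $W_1$ of $W_0$. The parameters $(w,a_0,(a_{\alpha j}))$ then form a manifold of some finite dimension $D$.

Choose distinct points $u_0,\dots,u_D$ in $J$, and add $\sum_l\chi_l\pi_l$ to $g$. Here the $\chi_l$ are smooth functions with disjoint compact supports, with $\chi_l=1$ near $\{u_l\}\times W_1$. The $\pi_l$ are $\mathbb R^K$-valued polynomials in $(u,w)$ of degree at most $N$.

At the points $u_l$, the relation gives $D+1$ equations. They are affine in the coefficient vector $\pi$ of the polynomials, with independent linear parts. Their joint solutions in $\pi$ and the parameters form a manifold of dimension $\dim\pi-1$, whose projection on $\pi$ has measure zero. So there are arbitrarily small $\pi$ for which no relation holds, and small $\pi$ preserve $\partial_ug_j>0$.

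The space of functions is a countable intersection of open subsets of a Fréchet space, so Baire's theorem applies. Intersecting over countably many $N$, $J$ and $W_0$ proves (b). ∎

For an illustration with two regressors, let

$$Y^*=m(X)+\sigma(X)\exp\{w(X)Z\},$$

with arbitrary continuous $m$, $\sigma>0$ and $w>0$. Each regressor may affect location, scale and skewness. If $m\ge0$ somewhere on each leaf, the support condition holds. Truncated data then identify the whole latent conditional distribution, among all structures that satisfy A1, A2 and the support condition. The analyst need not know that the errors are lognormal or that there is a single index.

## 6 Extensions and Conclusions

A known exclusion restriction and an additive error are not needed for nonparametric censored or truncated regression. Under A2, it is enough that the latent quantile functions have finite rank along some family of curves on which truncation becomes negligible. The data reveal the curves. Under the conditions of Theorem 5, finding them costs nothing in the uniform rate of convergence.

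Regressors that are known to affect the errors arbitrarily, including discrete ones, can be handled in the identification results by conditioning on them. Assumption A2 is then needed only for the remaining, unknown part of the index.

The results have limits. They do not contain every earlier theorem. Uniform errors, for example, are identified when homoskedasticity is imposed but are exceptional in Theorem 3, and the leaves require continuous variation in $X$. For $q>0$, A2 has been shown to be sufficient, not necessary. The constants in Theorem 4 depend on $g$ and are not uniform in $K$ and $q$. With truncated data the level of $s$ comes from the support condition, and no rate is claimed for it. Finally, the estimator involves a nonconvex search, and no limiting distribution has been derived.

## A Appendix

PROOF OF THEOREM 4. Constants may depend on $A$, $B$ and the structure, but not on $x$ or the match. Put $c_*=\min c>0$ and

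$$h_\tau(t)=H(t-\gamma_\tau,\xi_\tau)=m_\tau+\sigma_\tau^\top g_{\theta_\tau}(t).$$

Here $m_\tau=m(\xi_\tau)$, $\sigma_\tau=\sigma(\xi_\tau)$ and $\theta_\tau=(c(\xi_\tau)-\gamma_\tau,w(\xi_\tau))$. The family (2) is free on $\Theta=[c_*-B,2B]\times w(\Omega)$, and $\theta_0=(c(x),w(x))$. Let $\rho=\max_\tau|\theta_\tau-\theta_0|$. The first claim of the theorem amounts to $\rho\le C\varepsilon$.

*Step 1: a preliminary bound.* Since $\lambda\le1$, the bound on the cost gives $\lambda\ge1/A$ and $R\le A\varepsilon$. Distinct marked curves thus satisfy $\|\hat h_{\tau_i}-\hat h_{\tau_j}\|\ge\sqrt2/A$. For small $\varepsilon$ it follows that $\|h_{\tau_i}-h_{\tau_j}\|\ge1/A$. All the $h_\tau$ lie in one compact subset of $L^2(I)$, so $k$ is at most a constant $k_A$. Every $h_\tau$ is within $2A\varepsilon$ of the span of $1$ and the $\hat h_{\tau_i}$. Lemma 2 gives

$$\rho\le C\varepsilon^{1/k_A}. \tag{7}$$

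*Step 2: the marked curves.* Let $b(\tau)$ be the coefficients from regressing $\hat h_\tau$ on $1$ and the marked curves. Then $|b(\tau)|\le\|\hat h_\tau\|/\lambda\le C$, and so

$$\Big\|h_\tau-b_0(\tau)-\sum_ib_i(\tau)h_{\tau_i}\Big\|\le C\varepsilon. \tag{8}$$

For any $a\in\mathbb R^k$, the definition of $\lambda$ gives

$$|a|/A\le\Big\|\sum_ia_i(\hat h_{\tau_i}-m_{\tau_i})\Big\|\le C\Big|\sum_ia_i\sigma_{\tau_i}\Big|+C(\rho+\varepsilon)|a|.$$

By (7), for small $\varepsilon$ this implies

$$|a|\le C\Big|\sum_ia_i\sigma_{\tau_i}\Big|. \tag{9}$$

*Step 3: the linear bound.* Put $\eta=\varepsilon+\rho^2$. Apply the maps of Lemma 1, with $N=1$, to (8). For each coordinate $j$ of $\theta$,

$$\sigma_\tau=\sum_ib_i(\tau)\sigma_{\tau_i}+O(\eta),$$

$$(\theta_\tau-\theta_0)_j\,\sigma_\tau=\sum_ib_i(\tau)(\theta_{\tau_i}-\theta_0)_j\,\sigma_{\tau_i}+O(\eta).$$

Multiply the first equation by $(\theta_\tau-\theta_0)_j$ and subtract the second. This gives $\sum_ib_i(\tau)(\theta_\tau-\theta_{\tau_i})_j\,\sigma_{\tau_i}=O(\eta)$. By (9),

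$$|b_i(\tau)|\,|\theta_\tau-\theta_{\tau_i}|\le C\eta,\qquad i=1,\dots,k.$$

Since $|\sigma_\tau|$ is bounded away from zero and $\eta$ is small, the first equation also shows that $\max_{i\ge1}|b_i(\tau)|\ge1/C$. Hence each $\theta_\tau$ is within $C\eta$ of one of the $k$ points $\theta_{\tau_i}$.

A connected set covered by $k$ balls of radius $C\eta$ has diameter at most $2kC\eta$. So $\rho\le C(\varepsilon+\rho^2)$. By (7) the quadratic term can be absorbed when $\varepsilon$ is small, and $\rho\le C\varepsilon$.

*Step 4: extrapolation.* Note that $\hat b=b(0)$, and define

$$\Delta(t)=H(t,x)-\hat b_0-\sum_i\hat b_i\big[m_{\tau_i}+\sigma_{\tau_i}^\top g(t+c(x),w(x))\big].$$

This is a linear combination of $1$ and the components of $g_{\theta_0}$. By (8) and Step 3, $\|\Delta\|\le C\varepsilon$. The Gram matrix of these functions is uniformly nonsingular, so the coefficients of $\Delta$ are $O(\varepsilon)$.

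For $t$ in the range of (5), we have $t+c(\xi_{\tau_i})-\gamma_{\tau_i}\ge c_*$. By Step 3, $t+c(x)\ge c_*/2$ for small $\varepsilon$. All arguments of $g$ therefore lie in a fixed compact set, on which $g$ is bounded and Lipschitz. It follows that $|\Delta(t)|\le C\varepsilon$, and that the $i$th bracket in $\Delta(t)$ equals $\hat h_{\tau_i}(t)+O(\varepsilon)$. This proves the second claim. ∎

PROOF OF THEOREM 5. (a) and (b). Work on the event $\|\hat H-H\|_\infty\le A\varepsilon_n$. Its probability is close to one for large $A$ and $n$.

Let $(u,x)\in S_\nu$, with associated points $x_1,\dots,x_k$, so that $k\le K$. Choose a path in $L(x)$ that starts at $x$, visits these points and ends at any given $x'\in L(x)$. Mark the visits and set $\gamma_\tau=c(\xi_\tau)-c(x)$. For this match $\theta_\tau$ is constant.

Each $h_\tau$ is then exactly a combination of $1$ and the $h_{\tau_i}$, with coefficients bounded in terms of $\nu$. So $R\le C\varepsilon_n$. Also, by the uniform independence of $1$ and the components of $g_{\theta_0}$,

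$$\Big\|b_0+\sum_ib_ih_{\tau_i}\Big\|\ge C^{-1}\Big(\Big|b_0+\sum_ib_im(x_i)\Big|+\Big|\sum_ib_i\sigma(x_i)\Big|\Big)\ge C^{-1}|b|.$$

So $\lambda$ is bounded away from zero for large $n$. The cost of this match is at most $A'\varepsilon_n$, where $A'$ does not depend on $u$, $x$ or $x'$.

The match belongs to the class that defines $\hat\gamma(x,x')$. When $\sup|\hat c-c|\le\min(\nu,c_*)$ and $u\le B$, we have

$$\gamma_{\tau_i}\le u-\nu-c(x)\le u-\hat c(x)\le B,$$

so it also belongs to the class that defines $\hat H^*(u-\hat c(x),x)$. The selected matches therefore cost at most $2A'\varepsilon_n$, and Theorem 4 applies with the constant $\max(A,2A')$. This proves (a). It also proves (b), because $u\ge c_*$ and

$$H(u-\hat c(x),x)=Q(u+c(x)-\hat c(x),x)=Q(u,x)+O_p(\varepsilon_n).$$

(c) On the compact set $\mathcal D=\{(y,x):0\le y\le H(T+1,x)\}$, the distribution function of a positive outcome is

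$$F(y\mid x)=1-\exp\{Q^{-1}(0,x)-Q^{-1}(y,x)\}.$$

Its density is bounded away from zero there. By the implicit function theorem, $Q^{-1}$ is locally a $C^\infty$ function of $(y,m(x),\sigma(x),w(x))$. So for $(y,x)\in\mathcal D$ and large $n$, the function $F(y\mid\cdot)$ is within $Ch_n^\beta$ of a polynomial of degree less than $\beta$ on the cube containing $x$.

In each cube, let $p(\cdot)$ be the vector of monomials rescaled to the unit cube, and let sums run over the observations in the cube with positive outcomes. The matrix $(nh_n^d)^{-1}\sum p(X_i)p(X_i)^\top$ has an expectation whose eigenvalues are bounded away from zero and infinity. The vector

$$(nh_n^d)^{-1}\sum p(X_i)\,[1(Y_i\le y)-F(y\mid X_i)]$$

has mean zero. In both sums, each observation contributes a bounded term with variance $O(h_n^d)$.

The numbers of cubes and of grid values $y\le\max_xH(T+1,x)$ are at most polynomial in $n$. By Bernstein's inequality and a union bound, both quantities are uniformly within $O_p(\sqrt{\log n/(nh_n^d)})=O_p(\varepsilon_n)$ of their expectations. Least squares reproduces polynomials, so $\hat F-F=O_p(\varepsilon_n)$ uniformly over the points of $\mathcal D$ with $y$ on the grid.

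The lower bound on the density now gives $\|\hat H-H\|_\infty=O_p(\varepsilon_n)$. The same regression argument applies to $\hat s$, since $s=e^{-c}$ is Hölder of order $\beta$. Because $s$ is bounded away from zero, the rate carries over to $-\log\hat s$. ∎
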